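# In Finite Argumentation Frameworks, Undecidedness Can Always Be Blocked One Attack Away from Disjoint Cycles, and Doing So Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *weakly complete* semantics of Dondio and Longo allows the label undecided to be blocked instead of propagated. Blocking is easy to enforce between strongly connected components. In this paper we study how much of it can be guaranteed inside a component, and at what cost.

We prove that every finite framework has a weakly complete labelling in which each undecided argument belongs to, or is directly attacked by, one of a family of pairwise disjoint undecided cycles. The distance one is optimal. The number of even cycles in the family can always be made even, but not always zero. Finding such a labelling is PPAD-complete. On strongly connected frameworks with $n$ arguments it remains so when the distance is relaxed to $n^{1-\varepsilon}$, for any fixed $0<\varepsilon<1$.

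We then classify local blocking rules. We consider all rules that constrain the accepted arguments of non-overlapping modules with a single entry and leave the entry free to be accepted or rejected. Each such rule is either always satisfiable in polynomial time, or always satisfiable but PPAD-complete, or NP-complete to satisfy. One combinatorial parameter of the rule determines the case.

## 1. Introduction

An abstract argumentation framework [1] is a directed graph of arguments and attacks. A labelling semantics [2] evaluates it by marking each argument as accepted (`in`), rejected (`out`) or undecided (`undec`). Under Dung's *complete* semantics an argument with an undecided attacker is never accepted, so one unresolved conflict can leave a whole framework undecided.

Dondio and Longo [3] removed this restriction. Their *weakly complete* labellings may accept an argument in spite of undecided attackers, a mechanism they call *undecidedness blocking*. Their basic definition permits blocking but never requires it. This paper studies what happens when it is required, for two reasons.

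*Motivation 1: How early can undecidedness be stopped?*

The *ub-semantics* of [3] always block undecidedness when it leaves a strongly connected component. The authors point out that this does not settle how to block it as early as possible inside a component. Their *ub-grounded* semantics leaves an unattacked cyclic component entirely undecided. Their *ub-preferred* semantics uses a precedence relation between arguments, but comes with no bound on how far undecidedness spreads. The obstacle is feedback: accepting an argument may force one of its own attackers to be accepted.

Every undecided argument can be traced back to an undecided cycle. We therefore measure a labelling by its *radius*, the number of attacks needed to reach all undecided arguments from a family of disjoint undecided cycles. We prove that every finite framework has a weakly complete labelling of radius at most one (Theorem 4.2). Radius zero is not always possible. Nor can the cycles always be chosen odd, for any fixed radius (Theorem 7.1).

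*Motivation 2: Does blocking remain tractable when it is compulsory?*

Credulous acceptance under weakly complete semantics is decidable in polynomial time [3], so one might expect early blocking to be easy too. We show that finding a labelling of radius at most one is PPAD-complete, like finding a Nash equilibrium of a two-player game. The same holds for radius $n^{1-\varepsilon}$ (Theorem 5.1). In comparison, the grounded labelling always has radius less than $n$.

The difficulty is not peculiar to the radius. Theorem 6.1 gives a trichotomy for rules on non-overlapping modules with one entry, provided both decided labels of the entry are allowed. Unless PPAD problems are solvable in polynomial time, such a rule is tractable exactly when it has a response to an undecided entry that is compatible with both ways of deciding the entry.

Two ideas are taken from other fields. The existence proof adapts an observation of Snoussi and Thomas [4] about gene networks with distinct thresholds. The PPAD lower bounds are reductions from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [5].

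Section 2 gives the background and Section 3 defines the radius. Sections 4 and 5 prove existence and hardness, and Section 6 classifies blocking rules. Section 7 derives a semantics and examines its properties. Sections 8 and 9 cover related works and conclusions.

## 2. Abstract argumentation semantics

**Definition 2.1.** *An argumentation framework is a pair $AF=\langle Ar,\mathcal R\rangle$, where $Ar$ is a finite set and $\mathcal R\subseteq Ar\times Ar$. For $E\subseteq Ar$, the set of arguments attacked by members of $E$ is $E^+$. The set $E$ is conflict-free if $E\cap E^+=\emptyset$. It defends $a$ if every attacker of $a$ is in $E^+$.*

A conflict-free set $E$ is a *complete extension* if it is exactly the set of arguments it defends. It is a *stable extension* if $E\cup E^+=Ar$.

The *targets* of an argument are the arguments it attacks. Cycles are directed and have no repeated arguments, and a self-attack is a cycle of length one. Cycles are *disjoint* if they share no argument. We write $AF_{\downarrow S}$ for the framework induced by $S$, and $n$ for $|Ar|$.

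**Definition 2.2** (from [3]). *A labelling is weakly complete if:*

1. *an argument labelled* `in` *has no attacker labelled* `in`;
2. *an argument labelled* `out` *has an attacker labelled* `in`;
3. *an argument labelled* `undec` *has an attacker labelled* `undec` *and none labelled* `in`.

We call `in` and `out` the *decided* labels. The definition has two immediate consequences:

- **Rejection:** an argument with an attacker labelled `in` is `out`.
- **Reinstatement:** an argument whose attackers are all `out` is `in`.

**Proposition 2.1.** *A set $E$ is the set of accepted arguments of a weakly complete labelling iff it is conflict-free and contains every argument it defends. The labelling is then unique, and its rejected arguments are $E^+$.*

*Proof.* In a weakly complete labelling, condition 2 and rejection show that the rejected arguments are $E^+$. Condition 1 and reinstatement give the two properties of $E$.

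Conversely, label $E$ `in`, $E^+$ `out` and the rest `undec`. Conditions 1 and 2 hold. An undecided argument has no attacker in $E$. It is not defended, so it has an attacker outside $E^+$, and that attacker is undecided. $\square$

PPAD [6] is the class of total search problems associated with Brouwer's fixed point theorem. We use two known results about it.

**Theorem 2.1** (Etessami and Yannakakis [7]). *Let a map $[0,1]^n\to[0,1]^n$ be given by a circuit with rational constants and gates for addition, subtraction, maximum, minimum and multiplication by rational constants. Finding an exact rational fixed point of the map is in PPAD.*

An instance of *Pure-Circuit* is a finite set of nodes and gates in which every node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following conditions.

- For a NOR gate with inputs $u,v$ and output $w$: if $u=v=0$ then $w=1$, and if $u=1$ or $v=1$ then $w=0$.
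- For a PURIFY gate with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$, and if $u\in\{0,1\}$ then $v=w=u$.

**Theorem 2.2** (Deligkas et al. [5]). *Pure-Circuit is PPAD-complete.*

## 3. Confined labellings

**Definition 3.1.** *Let $\mathcal L$ be a weakly complete labelling. An $r$-core of $\mathcal L$ is a family of pairwise disjoint cycles of undecided arguments, from which every undecided argument can be reached by a path of at most $r$ attacks through undecided arguments. The radius of $\mathcal L$ is the least $r$ for which it has an $r$-core. The labelling is confined if its radius is at most one.*

A stable labelling has radius zero, with the empty core. Every weakly complete labelling has radius less than $n$. Indeed, by condition 3 each initial strongly connected component of its undecided part contains a cycle, and we can take one cycle from each.

### 3.1 Examples

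**Example 3.1.** Take two cycles of the same odd length $\ell\ge3$ that share exactly one argument $u$. The framework is strongly connected. Its only complete labelling, which is also its ub-grounded labelling, leaves everything undecided and has radius $\ell-1$.

Now accept the successor of $u$ on the second cycle, and alternate `out` and `in` along that cycle. The predecessor of $u$ is rejected, so no conflict arises. Only the first cycle stays undecided, and the radius is zero.

**Example 3.2.** Let $a$ attack $b_1$ and $b_2$, let both of these attack $c$, and let $c$ attack $a$. Each argument defends one of its own attackers, so by Proposition 2.1 none can be accepted. All four arguments are undecided, and they cannot be partitioned into cycles. Hence radius zero is not always attainable.

## 4. Existence of confined labellings

We prove a stronger statement, in which the way an undecided argument treats its targets is prescribed in advance.

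A *ranking* gives each argument $a$ a linear order $<_a$ on its targets. It can be read as an order of standards of proof: $b<_a c$ means that $a$ needs less credibility to prevent the acceptance of $b$ than that of $c$.

**Definition 4.1.** *Fix a ranking. Let $\mathcal C$ be a family of disjoint cycles, let $U$ be the set of their arguments, and let $\pi(a)$ be the successor of $a\in U$ on its cycle. Let $E\subseteq Ar\setminus U$. An attack $(a,b)$ is upheld if*

$$a\in E,\qquad\text{or}\qquad a\in U\ \text{ and }\ b<_a\pi(a).$$

*The pair $(E,\mathcal C)$ is a settlement if $E\cup U$ is exactly the set of arguments that receive no upheld attack.*

An argument of $U$ thus stands exactly at the standard of its successor. Its attacks on earlier targets succeed, and its attacks on later targets are blocked.

**Proposition 4.1.** *A pair $(E,\mathcal C)$ is a settlement for some ranking iff $E$ is the accepted set of a weakly complete labelling with $1$-core $\mathcal C$.*

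*Proof.* Let $(E,\mathcal C)$ be a settlement. All attacks from $E$ are upheld, so $E^+$ is disjoint from $E\cup U$. In particular $E$ is conflict-free.

If $E$ defends $b$, then $b$ has no attacker in $E\cup U$. So $b$ receives no upheld attack and lies on no cycle of $\mathcal C$, which gives $b\in E$. By Proposition 2.1, $E$ determines a weakly complete labelling.

The arguments of $U$ are undecided in this labelling. Any other undecided argument receives an upheld attack. This attack does not come from $E$, so it comes from $U$. Hence $\mathcal C$ is a $1$-core.

Conversely, take a weakly complete labelling with accepted set $E$ and $1$-core $\mathcal C$. Let each $a\in U$ rank first its undecided targets outside $U$, then $\pi(a)$, then the rest. The upheld attacks then reach exactly the rejected arguments and the undecided arguments outside $U$. $\square$

Let $e(\mathcal C)$ be the number of even cycles in $\mathcal C$.

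**Theorem 4.1.** *For every finite framework and every ranking,*

$$\sum_{(E,\mathcal C)\text{ a settlement}}(-1)^{e(\mathcal C)}=1.$$

*Proof.* We construct a map whose fixed points are the settlements, and count them with their indices.

*The map.* Let $a$ have targets $b_1<_a\dots<_a b_d$, and put $s_a=2d+1$. To the attack $(a,b_i)$ associate

$$I_{ab_i}=\Big[\frac{2i-1}{s_a},\frac{2i}{s_a}\Big],\qquad t_{ab_i}(z)=\min\{1,\max\{0,\,s_az-2i+1\}\}.$$

For fixed $a$, these intervals are disjoint, lie in $(0,1)$ and follow the order $<_a$. The function $t_{ab}$ is $0$ to the left of $I_{ab}$ and $1$ to its right, and has slope $s_a\ge3$ on it. Define $f:\mathbb R^{Ar}\to[0,1]^{Ar}$ by

$$f_b(x)=1-\max_{(a,b)\in\mathcal R}t_{ab}(x_a),$$

where an empty maximum is $0$.

*Every fixed point gives a settlement.* Let $f(x)=x$. Put $E=\{a:x_a=1\}$ and $U=\{a:0<x_a<1\}$.

Each $b\in U$ has an attacker $p(b)$ such that $x_{p(b)}$ is in the interior of $I_{p(b)b}$. In particular $p(b)\in U$. The intervals of one attacker are disjoint, so $p:U\to U$ is injective. As $U$ is finite, $p$ is a permutation. Let $\pi=p^{-1}$, and let $\mathcal C$ consist of the cycles of $\pi$.

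For every $a\in U$, the value $x_a$ is now in the interior of $I_{a\pi(a)}$. Every other coordinate is $0$ or $1$. This gives the following property.

> (∗) Near $x_a$, the function $t_{ab}$ is constantly $1$ if $(a,b)$ is upheld. It is strictly between $0$ and $1$, with slope $s_a$, if $(a,b)$ is an attack of a cycle of $\mathcal C$. It is constantly $0$ in all other cases.

Therefore $x_b=0$ iff $b$ receives an upheld attack, and $(E,\mathcal C)$ is a settlement.

*Every settlement comes from exactly one fixed point.* A fixed point giving $(E,\mathcal C)$ must be $1$ on $E$ and $0$ outside $E\cup U$. For $a\in U$ it must satisfy

$$x_a\in I_{a\pi(a)},\qquad x_{\pi(a)}=1-t_{a\pi(a)}(x_a).$$

Equivalently, $x_a=g_a(x_{\pi(a)})$, where $g_a$ is the decreasing affine bijection from $[0,1]$ onto $I_{a\pi(a)}$.

The composition of these maps around a cycle is a contraction of $[0,1]$, so the equations have a unique solution. In it $x_{\pi(a)}\in(0,1)$, and hence $x_a$ is in the interior of $I_{a\pi(a)}$. So (∗) holds. Together with Definition 4.1 this shows that $x$ is a fixed point, and that its settlement is $(E,\mathcal C)$.

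*Indices.* By (∗), $f$ is affine near each fixed point. The only non-zero entries of its Jacobian $J$ are $J_{\pi(a),a}=-s_a$ for $a\in U$. Hence

$$\det(I-J)=\prod_{C\in\mathcal C}\Big(1-(-1)^{|C|}\prod_{a\in C}s_a\Big).$$

Odd cycles give positive factors and even cycles give negative factors. The determinant is therefore non-zero, with sign $(-1)^{e(\mathcal C)}$.

The sum of these signs is the Brouwer degree at $0$ of $x\mapsto x-f(x)$ on the box $(-1,2)^{Ar}$ (see [8, Chapter 1]). For $0\le\lambda\le1$, the map $x\mapsto x-\lambda f(x)$ has no zero on the boundary of the box, because $\lambda f(x)\in[0,1]^{Ar}$. By homotopy invariance the degree is that of the identity, which is $1$. $\square$

**Theorem 4.2.** *Every finite framework has a confined weakly complete labelling, with a $1$-core in which the number of even cycles is even.*

*Proof.* Take any ranking. The sum in Theorem 4.1 has a positive term, to which Proposition 4.1 applies. $\square$

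Theorem 4.1 also shows that each ranking has an odd number of settlements, and exactly one if the framework has no even cycle.

## 5. Computing confined labellings

We first describe two constructions, which are used again in Sections 6 and 7.

Identify `in`, `out` and `undec` with $1$, $0$ and $\frac12$. A formula whose atoms are arguments then has a *value* under a labelling, obtained by reading $\neg z$ as $1-z$, conjunction as minimum and disjunction as maximum.

To *define* an argument $a$ by a formula is to give it the following attackers.

- For $\neg\psi$, its only attacker represents $\psi$. An atom represents itself, and any other formula is represented by a new argument defined by it.
- For $\psi_1\wedge\dots\wedge\psi_k$, with $k\ge0$, its attackers are new arguments defined by $\neg\psi_1,\dots,\neg\psi_k$.
- A disjunction is treated as $\neg(\neg\psi_1\wedge\dots\wedge\neg\psi_k)$.

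The construction has linear size. The path from an occurrence of an atom to $a$ has even length iff that occurrence is under an even number of negations. If the defined arguments are labelled with the values of their formulas, Definition 2.2 holds at all of them. For arbitrary labellings we have the following.

**Proposition 5.1.** *Let $a$ be defined by $\varphi$. In every weakly complete labelling in which the value of $\varphi$ is decided, $a$ has that label.*

*Proof.* Use induction on $\varphi$. A negation of value $1$ has its only attacker `out`, and one of value $0$ has it `in`. A conjunction of value $1$ has all its attackers `out`, and one of value $0$ has an attacker `in`. Reinstatement and rejection give the label in each case. $\square$

A *fork of length $\ell$ at $u$* consists of two or more paths of $\ell$ attacks, called prongs, that start at $u$ and are otherwise disjoint. Each of their arguments other than $u$ is attacked only by its predecessor. The last arguments of the prongs are the *tips*.

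**Proposition 5.2.** *Consider a fork of even length $\ell$ at $u$ and a weakly complete labelling of radius less than $\ell$. At most one tip is undecided. If $u$ is decided, every tip has the label of $u$.*

*Proof.* The second claim holds because decided labels alternate along a prong.

For the first, fix an $r$-core with $r<\ell$, and suppose that a tip is undecided. It is reached from the core by a path of at most $r$ attacks. This path is a final segment of the prong and does not contain $u$. Follow backwards the core cycle through its first argument. The cycle must run along the prong to $u$, so the core uses the first attack of this prong. Disjoint cycles use at most one attack leaving $u$, so this happens for at most one prong. $\square$

**Theorem 5.1.** *Fix $0<\varepsilon<1$. Finding a confined labelling of a finite framework, together with a $1$-core, is in PPAD. Finding a weakly complete labelling of radius at most $n^{1-\varepsilon}$ is PPAD-hard, even for strongly connected frameworks without self-attacks, and even if no core has to be returned.*

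*Proof.* The map $f$ in the proof of Theorem 4.1 has a circuit of polynomial size of the kind required by Theorem 2.1. A settlement can be read from any exact fixed point. This proves membership.

For hardness, take a Pure-Circuit instance with $N$ nodes and make every node an argument. All forks below have two prongs and the same even length $\ell$.

1. Add an argument $h$ defined by the conjunction of all nodes. Add a fork at $h$ with tips $p,q$, and an argument $t$ defined by $p\vee\neg p\vee q\vee\neg q$.
2. For each NOR gate with inputs $u,v$ and output $w$, define $w$ by $\neg u\wedge\neg v\wedge t$.
3.  For each PURIFY gate with input $u$ and outputs $v,w$, add a new fork at $u$ with tips $p',q'$. Define $v$ by $p'\wedge t$ and $w$ by $q'\wedge t$.

There are no self-attacks. Every node reaches $t$ through $h$, and $t$ reaches every node. All other arguments lie on paths between nodes. So the framework is strongly connected.

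It has $n\le cN\ell$ arguments, for an absolute integer constant $c\ge2$. Choose $\ell=2(cN)^{\lceil1/\varepsilon\rceil}$. The construction then has polynomial size, and $n^{1-\varepsilon}<\ell$.

Take a weakly complete labelling of radius at most $n^{1-\varepsilon}$. By Proposition 5.2, $p$ or $q$ is decided, so $t$ is `in` by Proposition 5.1. Read `undec` as $\bot$. Proposition 5.1 now shows that the labels of the nodes satisfy every NOR gate. Together with Proposition 5.2, it shows that they satisfy every PURIFY gate. Theorem 2.2 completes the proof. $\square$

Thus finding a labelling with an $r$-core is PPAD-complete throughout the range $1\le r\le n^{1-\varepsilon}$. Unless PPAD problems are solvable in polynomial time, no polynomial-time method of selecting weakly complete labellings guarantees such a radius. This covers every polynomial-time strategy for choosing the grounds in the algorithm of [3].

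## 6. Families of blocking rules

Another way to require blocking is to name a piece of a framework and to prescribe which sets of its arguments may be accepted. We now classify the rules of this kind for pieces that are attacked through a single argument.

**Definition 6.1.** *A module is a finite framework $M$ with a distinguished unattacked argument $\rho$, its entry. The other arguments form its interior $V$. A copy of $M$ in $AF$ is an injection of its arguments into $Ar$ under which every interior argument has exactly the attackers it has in $M$.*

A module may contain cycles. In a copy, the entry may have arbitrary attackers, and every argument may have additional targets. We identify the arguments of a copy with those of $M$.

Let $\mathcal G$ be any family of subsets of $V$. A labelling *obeys* $(M,\mathcal G)$ on a copy if the accepted interior arguments form a member of $\mathcal G$. The ways of doing so are as follows.

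- A *response* is a conflict-free $S\in\mathcal G$ that contains every interior argument it defends in $M$.
- An *out-response* is a conflict-free $S\in\mathcal G$ that contains every argument it defends in $M_{\downarrow V}$.
- An *in-response* is a conflict-free set $S\cup\{\rho\}$, with $S\in\mathcal G$, that contains every argument it defends in $M$.

Out-responses are responses, and so are the interior parts of in-responses. If a weakly complete labelling obeys $(M,\mathcal G)$ on a copy, its accepted interior arguments form a response, by Proposition 2.1. They form an out-response if the entry is `out`. Together with the entry they form an in-response if the entry is `in`.

Two sets are *compatible* if their union is conflict-free in $M$.

**Definition 6.2.** *A blocking rule is a pair $(M,\mathcal G)$ with at least one out-response and at least one in-response. Its width is the least $k\ge1$ for which there is a sequence*

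$$X_0,X_1,\dots,X_k,X_{k+1}$$

*in which $X_0$ is an out-response, $X_1,\dots,X_k$ are responses, $X_{k+1}$ is an in-response, and consecutive sets are compatible. The width is infinite if there is no such sequence.*

For a fixed rule, an instance of the *blocking problem* is a finite framework with a list of copies of $M$ whose interiors are pairwise disjoint. A solution is a weakly complete labelling that obeys the rule on every listed copy.

**Theorem 6.1.** *Fix a blocking rule of width $k$.*

1. *If $k=1$, every instance has a solution, and one can be found in polynomial time.*
2. *If $1<k<\infty$, every instance has a solution, and finding one is PPAD-complete.*
3. *If $k=\infty$, some instances have no solution, and deciding whether a solution exists is NP-complete.*

*Proof.* We treat the upper bounds first.

*A map for rules of finite width.* Take a sequence $X_0,\dots,X_{k+1}$ as in Definition 6.2. Let $Q_j$ be the face of $[0,1]^V$ whose coordinates are $1$ on $X_j\cap V$ and $0$ on $X_j^+$. For $0\le j\le k$, let $p_j$ be the characteristic vector of $(X_j\cup X_{j+1})\cap V$. Compatibility gives $p_j\in Q_j\cap Q_{j+1}$.

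Let $\gamma:[0,1]\to[0,1]^V$ interpolate linearly between the values $\gamma(j/k)=p_j$. Since faces are convex,

$$\gamma(0)\in Q_0,\qquad \gamma(1)\in Q_{k+1},\qquad \gamma\big([\tfrac{j-1}k,\tfrac jk]\big)\subseteq Q_j\quad(1\le j\le k).$$

Given an instance, define $F:[0,1]^{Ar}\to[0,1]^{Ar}$ as follows. On the interior of a listed copy with entry $\rho$, let $F(x)$ be $\gamma(x_\rho)$. For any other argument $b$, let $F_b(x)=1-\max_{(a,b)\in\mathcal R}x_a$.

The map $F$ has a fixed point by Brouwer's theorem, and finding one is in PPAD by Theorem 2.1.

If $k=1$, each coordinate of $\gamma(z)$ is one of $0$, $1$, $z$ and $1-z$. Then $F$ maps $\{0,\frac12,1\}^{Ar}$ to itself, and is monotone for the coordinatewise order that puts $\frac12$ below both $0$ and $1$. Iteration from the constant vector $\frac12$ reaches a fixed point in at most $n$ steps.

*From a fixed point to a solution.* Let $F(x)=x$. For each listed copy choose an index $j$. Take $j=0$ if $x_\rho=0$, take $j=k+1$ if $x_\rho=1$, and otherwise take $1\le j\le k$ with $x_\rho\in[\frac{j-1}k,\frac jk]$. The interior coordinates of the copy then lie in $Q_j$.

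Let $E$ consist of the sets $X_j\cap V$ chosen for the copies, and of the arguments $b$ outside all interiors with $x_b=1$. Clearly $x=1$ on $E$.

We also have $x=0$ on $E^+$. Outside the interiors this follows from the definition of $F$. Suppose that $a\in E$ attacks an interior argument $b$ of a copy. Either $a$ is interior to that copy, or it is the entry, in which case $j=k+1$. In both cases $a\in X_j$, so $x_b=0$. It follows that $E$ is conflict-free.

Suppose that $E$ defends $b$. If $b$ is outside the interiors, its attackers have value $0$, so $x_b=1$ and $b\in E$. If $b$ is interior to a copy, recall that interior arguments are attacked only from within the copy. There are three cases.

- If $\rho\in E$, then $j=k+1$, and the in-response $X_{k+1}$ defends $b$ in $M$.
- If $\rho\in E^+$, then $j=0$, and the out-response $X_0$ defends $b$ in $M_{\downarrow V}$.
- Otherwise the response $X_j\cap V$ defends $b$ in $M$.

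In each case $b\in E$. By Proposition 2.1, $E$ determines a weakly complete labelling, and it obeys the rule by construction. This proves part 1, and existence and membership in part 2.

*Recognising responses.* For a response $S$, put

$$\theta_S=\bigwedge_{a\in S}a\ \wedge\bigwedge_{b\in S^+}\neg b,$$

where $S^+$ is taken in $M$. Let $X$ be the accepted part of a copy in a weakly complete labelling.

If $S\subseteq X$, then $\theta_S$ has value $1$. If $S$ and $X$ are incompatible, then $\theta_S$ has value $0$, because a member of $S$ is `out` or a member of $S^+$ is `in`.

*Hardness for $1<k<\infty$.* Let $\mathcal A$ be the set of responses incompatible with every out-response. Let $\mathcal B$ be the set of responses incompatible with every in-response. Since $k>1$, every response belongs to $\mathcal A\cup\mathcal B$.

Given a Pure-Circuit instance, make each node an argument. Define the output of a NOR gate with inputs $u,v$ by $\neg u\wedge\neg v$. For a PURIFY gate with input $u$, add and list a copy of $M$ with entry $u$ and a new interior. Define its two outputs by

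$$u\vee\bigvee_{S\in\mathcal A}\theta_S\qquad\text{and}\qquad u\wedge\neg\bigvee_{S\in\mathcal B}\theta_S.$$

Consider any solution.

- If $u$ is `out`, every $\theta_S$ with $S\in\mathcal A$ has value $0$. Both outputs are `out`.
- If $u$ is `in`, every $\theta_S$ with $S\in\mathcal B$ has value $0$. Both outputs are `in`.
- In all cases the accepted interior arguments form a response $S$. The first output is `in` if $S\in\mathcal A$, and the second is `out` if $S\in\mathcal B$.

So the labels of the nodes solve the Pure-Circuit instance. This completes part 2.

*Hardness for $k=\infty$.* Let $\mathcal K$ be the smallest set of responses that contains every response compatible with an in-response or with a member of $\mathcal K$. Since the width is infinite, no member of $\mathcal K$ is compatible with an out-response.

For an argument $u$, add and list a new copy of $M$ with entry $u$, and define an argument $z_u$ by $\bigvee_{S\in\mathcal K}\theta_S$. In a solution, let $T$ be the accepted interior set of this copy.

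If $T\in\mathcal K$, the formula has value $1$. Otherwise $T$ is incompatible with every member of $\mathcal K$, and the formula has value $0$. The first case applies when $u$ is `in`, and the second when $u$ is `out`. Thus $z_u$ is always decided, and it agrees with $u$ whenever $u$ is decided.

Let $\varphi$ be a CNF formula. For each variable $u$, create mutually attacking arguments $u,u'$, and add $z_u$ as above. Define an argument $w$ by $\varphi$, with each $u$ replaced by $z_u$. Finally create an argument $s$, add $z_s$, and let the attackers of $s$ be exactly $w$ and $z_s$.

In a solution, the labels of the $z_u$ form a truth assignment, and the label of $w$ is the value of $\varphi$. Suppose that $w$ is `out`. Then $s$ has the decided label opposite to that of $z_s$. This is impossible, because $z_s$ agrees with a decided $s$. So $\varphi$ is satisfied.

Conversely, take a satisfying assignment. Label the pairs $u,u'$ accordingly and label $s$ `out`. Label each copy using an in-response or an out-response, as its entry requires. Label the defined arguments with the values of their formulas. Then $w$ is `in`, which justifies the label of $s$, and we have a solution.

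Membership in NP is immediate, so part 3 follows. $\square$

Small rules occur in all three classes.

**Example 6.1.** Let $\rho$ attack $a$ and $b$, let $a$ attack $b$, and let $b$ attack $c$. Require $c$ to be accepted. The sequence $\{a,c\},\{c\},\{\rho,c\}$ shows that the width is one. Here blocking accepts a conclusion that holds however the entry is decided.

**Example 6.2.** Take two chains $\rho\to a_i\to b_i$, for $i=1,2$. Require some interior argument to be accepted. No non-empty response is compatible with both $\{a_1,a_2\}$ and $\{\rho,b_1,b_2\}$. The sequence

$$\{a_1,a_2\},\ \{a_1\},\ \{b_2\},\ \{\rho,b_1,b_2\}$$

shows that the width is two. Blocking on at least one of the two chains is therefore always possible, and is PPAD-complete.

**Example 6.3.** Take one chain $\rho\to a\to b$ and require $a$ or $b$ to be accepted. The only responses are $\{a\}$ and $\{b\}$, and the width is infinite. Blocking on every listed chain can be impossible.

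## 7. Discussion and Properties

### 7.1 Principle-based analysis

Theorem 4.1 holds for every ranking. We can use this freedom to combine confinement with the treatment of self-defeating arguments and of strongly connected components sought in [3].

Let $AF^\circ$ be $AF$ without its self-attacking arguments. We allow it to be empty.

**Definition 7.1.** *A ranking is standard if every self-attacking argument ranks itself first, and every other argument ranks the targets in its own strongly connected component of $AF^\circ$ before its other targets. A set $E$ is a settled extension if $(E,\mathcal C)$ is a settlement for some $\mathcal C$ and some standard ranking.*

**Proposition 7.1.** *For every finite framework:*

1. *Settled extensions exist, and their labellings are weakly complete and confined.*
2. *Every stable extension is settled, and every complete extension is contained in a settled extension.*
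3. *$AF$ and $AF^\circ$ have the same settled extensions.*
4. *A settled extension leaves undecided only arguments that lie on cycles.*
5. *Directionality holds: if $S$ is not attacked from outside, the settled extensions of $AF_{\downarrow S}$ are exactly the sets $E\cap S$ with $E$ settled in $AF$.*

*Proof.* (1) This follows from Theorem 4.1 and Proposition 4.1.

(2) If $E$ is stable, $(E,\emptyset)$ is a settlement for every ranking. Let $E$ be complete. Restrict a standard ranking to $W=Ar\setminus(E\cup E^+)$, and take a settlement $(E',\mathcal C)$ of $AF_{\downarrow W}$. There are no attacks between $E$ and $W$, so $(E\cup E',\mathcal C)$ is a settlement of $AF$.

(3) Consider a settlement for a standard ranking and a self-attacking argument $s$. If $s\in E$, or if $s\in U$ with $\pi(s)\ne s$, then its self-attack is upheld, a contradiction. So $s$ is either outside $E\cup U$ or forms a cycle of $\mathcal C$ by itself. In both cases none of its attacks is upheld. Deleting the self-attacking arguments therefore gives a settlement of $AF^\circ$, for a standard ranking.

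Conversely, a standard ranking of $AF^\circ$ extends to one of $AF$. A settlement extends by adding the one-argument cycle of each self-attacking argument that receives no upheld attack.

(4) An undecided argument $b$ outside $U$ satisfies $b<_a\pi(a)$ for some $a\in U$. By the proof of (3), the cycle of $a$ lies in $AF^\circ$. Since the ranking is standard, $b$ is in the same strongly connected component as this cycle.

(5) Every cycle is contained in $S$ or disjoint from it. So standard rankings and settlements of $AF$ restrict to standard rankings and settlements of $AF_{\downarrow S}$.

Conversely, take a settlement $(E,\mathcal C)$ of $AF_{\downarrow S}$ for a standard ranking. Extend the ranking to a standard one of $AF$ in which arguments of $S$ rank their targets outside $S$ last. The only upheld attacks leaving $S$ then come from $E$. By Theorem 4.1, the framework induced by $Ar\setminus(S\cup E^+)$ has a settlement for the restricted ranking. Its union with $(E,\mathcal C)$ is a settlement of $AF$. $\square$

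The semantics gives the results intended in [3] on the basic examples. If $b$ is attacked only by an otherwise isolated odd cycle, the only settled extension is $\{b\}$. In the floating assignment, $a$ and $c$ attack each other and both attack $b$. The settled extensions are $\{a\}$, $\{c\}$ and $\{b\}$, with signs $+1$, $+1$ and $-1$ in Theorem 4.1. This example also shows that the *abstention* principle fails: $b$ can be accepted or rejected, but is never undecided.

### 7.2 Dilemmas and paradoxes

Even cycles are usually read as dilemmas and odd cycles as paradoxes. A framework without odd cycles has a stable extension [9]. One might therefore expect that undecidedness can be confined to the paradoxes alone.

By Theorem 4.2 this is true whenever the framework has no two disjoint even cycles. In general it is false.

**Theorem 7.1.** *For every $r\ge1$ there is a finite framework with the following property. In every weakly complete labelling of radius at most $r$, no odd cycle is entirely undecided, and every $r$-core consists of exactly two even cycles.*

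*Proof.* Take two arguments $x$ and $y$. At each of them put a fork with three prongs of even length greater than $r$.

For $i=1,2,3$, define $x_i$ by the disjunction of all conjunctions of $i$ distinct tips of the fork at $x$. Define $y_1,y_2,y_3$ in the same way. Finally, define $x$ and $y$ respectively by

$$\varphi_x=\neg y_1\vee(x_2\wedge\neg y_3),\qquad \varphi_y=x_3\vee(y_2\wedge x_1).$$

Take a weakly complete labelling of radius at most $r$. At most one tip of each fork is undecided. If $x_i$ is undecided, Proposition 5.1 implies that exactly $i-1$ tips at $x$ are `in` and one is undecided. The same holds at $y$. Hence:

> (†) If $x_i$ is undecided, then $x_j$ is `in` for $j<i$ and `out` for $j>i$. The same holds for the $y_i$.

If $y$ is decided, all the $y_i$ have its label, so $x$ has the opposite label. If $x$ is decided, all the $x_i$ have its label, and so does $y$. It follows that both $x$ and $y$ are undecided. Thus $\varphi_x$ and $\varphi_y$ have value $\frac12$.

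We now determine the other labels, using (†) at each step.

*The argument $y_1$ is* `in`. It is not `out`, since $\varphi_x\neq1$. Suppose that it is undecided. Then $y_2$ and $y_3$ are `out`, so $\varphi_y$ has the value of $x_3$. Thus $x_3$ is undecided and $x_2$ is `in`. This gives $\varphi_x=1$, a contradiction.

*The argument $x_3$ is* `out`. It is not `in`, since $\varphi_y\ne1$. Suppose that it is undecided. Then $x_1$ and $x_2$ are `in`, so $\varphi_x$ has the value of $\neg y_3$. Thus $y_3$ is undecided and $y_2$ is `in`. This gives $\varphi_y=1$, a contradiction.

The two formulas now reduce to $x_2\wedge\neg y_3$ and $y_2\wedge x_1$.

*The argument $y_3$ is* `out`. It is not `in`, since $\varphi_x\ne0$. Suppose that it is undecided. Then $y_2$ is `in`, so $x_1$ is undecided and $x_2$ is `out`. This gives $\varphi_x=0$, a contradiction.

It follows that $x_2$ is undecided, and hence that $x_1$ is `in`.

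So $x_1,x_3,y_1,y_3$ are all decided. Every path from $x$ to $y$, or from $y$ to $x$, passes through one of them. Every cycle of the framework contains $x$ or $y$.

An undecided cycle through $x$ must therefore follow a prong, reach $x_2$, and return through the occurrence of $x_2$ in $\varphi_x$. All three parts have even length. The same holds for $y$, so every undecided cycle is even.

A core must reach both $x$ and $y$ through undecided arguments. It therefore contains a cycle through $x$ and a different cycle through $y$. By disjointness it contains no others. $\square$

## 8. Related Works

The closest work is that of Dondio and Longo [3], who introduced weakly complete labellings and raised the problem of blocking inside strongly connected components. They show that their ub-semantics decide every acyclic argument. Settled extensions keep this guarantee and add an optimal bound on the radius.

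Baumann, Brewka and Ulbricht [10] treat self-defeating attackers through *weak admissibility*, whose main reasoning problems are PSPACE-complete [11]. Andrews, San Mauro and Spoerl [12] show that closing a weakly admissible set under defence gives a weakly complete extension in the sense of [3]. These works concern which attacks need an answer. The question studied here is how much of a framework has to remain undecided.

Gabbay [13] evaluates frameworks by continuous equations and obtains solutions from Brouwer's theorem. Our map differs in giving each attack of an argument its own threshold. This device comes from the theory of gene networks. Snoussi and Thomas [4] showed that, with distinct thresholds, the variables that lie on a threshold in a steady state form a union of disjoint feedback loops. The permutation argument in Theorem 4.1 is an adaptation of that observation, and counting fixed points by their indices is a standard technique. What we add is the correspondence with weakly complete labellings, the optimality results and the complexity analysis.

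Stable extensions are the kernels of the reversed attack graph. Fractional kernels were studied by Aharoni and Holzman [14], and related search problems are PPAD-complete [15]. For the stable roommates problem, Tan [16] showed that the failure of stability can always be confined to disjoint odd cycles. Theorem 4.2 is similar in spirit, while Theorem 7.1 shows that in argumentation odd cycles do not suffice.

Our PPAD-hardness results rest on [5]. In its terms, Theorem 6.1 shows that every blocking rule of width greater than one simulates a PURIFY gate. The obstruction at infinite width is analogous to the impossibility of resolving metastability in circuits [17, 18]. The treatment of rules of width one is related to supervaluation and to the ultimate approximations of Denecker, Marek and Truszczyński [19].

## 9. Conclusions and Future Works

In every finite framework, undecidedness can be stopped within one attack of a family of disjoint undecided cycles. Neither distance zero nor a restriction to odd cycles is possible in general. The guarantee is compatible with directionality and with ignoring self-attacking arguments, but computing it is PPAD-complete, even when the distance is relaxed to $n^{1-\varepsilon}$. For blocking rules on non-overlapping modules with one entry, the width determines both whether solutions always exist and how hard they are to find.

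We have not classified rules for overlapping modules or for modules with several entries. In the latter case, paths between responses have to be replaced by objects of higher dimension. A second open question concerns frameworks without even cycles. There each ranking has a unique settlement, and we do not know whether it can be computed in polynomial time.

## References

[1] P. M. Dung, On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games, *Artificial Intelligence* 77 (1995).

[2] M. Caminada, D. Gabbay, A logical account of formal argumentation, *Studia Logica* 93 (2009).

[3] P. Dondio, L. Longo, Weakly complete semantics based on undecidedness blocking, arXiv:2103.10701 (2021).

[4] E. H. Snoussi, R. Thomas, Logical identification of all steady states: the concept of feedback loop characteristic states, *Bulletin of Mathematical Biology* 55 (1993).

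[5] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos, Pure-Circuit: tight inapproximability for PPAD, *Journal of the ACM* 71 (2024).

[6] C. H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, *Journal of Computer and System Sciences* 48 (1994).

[7] K. Etessami, M. Yannakakis, On the complexity of Nash equilibria and other fixed points, *SIAM Journal on Computing* 39 (2010).

[8] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[9] M. Richardson, Solutions of irreflexive relations, *Annals of Mathematics* 58 (1953).

[10] R. Baumann, G. Brewka, M. Ulbricht, Revisiting the foundations of abstract argumentation: semantics based on weak admissibility and weak defense, *Proceedings of AAAI*, 2020.

[11] W. Dvořák, M. Ulbricht, S. Woltran, Recursion in abstract argumentation is hard: on the complexity of semantics based on weak admissibility, *Journal of Artificial Intelligence Research* 74 (2022).

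[12] U. Andrews, L. San Mauro, J. Spoerl, Tenability and weak semantics: modeling non-uniform defense (extended version), arXiv:2605.02024 (2026).

[13] D. Gabbay, Equational approach to argumentation networks, *Argument & Computation* 3 (2012).

[14] R. Aharoni, R. Holzman, Fractional kernels in digraphs, *Journal of Combinatorial Theory, Series B* 73 (1998).

[15] S. Kintali, L. Poplawski, R. Rajaraman, R. Sundaram, S.-H. Teng, Reducibility among fractional stability problems, *SIAM Journal on Computing* 42 (2013).

[16] J. J. M. Tan, A necessary and sufficient condition for the existence of a complete stable matching, *Journal of Algorithms* 12 (1991).

[17] L. R. Marino, General theory of metastable operation, *IEEE Transactions on Computers* C-30 (1981).

[18] S. Friedrichs, M. Függer, C. Lenzen, Metastability-containing circuits, *IEEE Transactions on Computers* 67 (2018).

[19] M. Denecker, V. Marek, M. Truszczyński, Ultimate approximation and its application in nonmonotonic knowledge representation systems, *Information and Computation* 192 (2004).
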